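# Domain Adaptation with Arbitrary Monotone Transforms: Polynomial-Time Single-Index Learning and a Dichotomy for $f$-Divergences

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning a monotone transform of the critic tightens the variational representation of an $f$-divergence, but makes its maximization non-concave. We show that, for linear critics, tightness removes the computational obstacle. If the representation is tight for one strictly convex generator, then a polynomial-time algorithm finds a single direction that is near-optimal for every generator, up to truncation of the density ratio.

The underlying result is a learning theorem. Monotone single-index models with bounded responses can be properly learned to $L_1$ error $\varepsilon$ from $\tilde O(d^3/\varepsilon^8)$ samples, in polynomial time, under every distribution on $\mathbb Q^d$. No Lipschitz, margin or moment condition is needed. Conversely, if sparse noisy parities are hard, then neither tightness nor strict convexity can be dropped.

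## 1. Introduction

Unsupervised domain adaptation (UDA) transfers a predictor from a labeled source domain to an unlabeled target domain. Many UDA methods first train a critic to measure how the domains differ.

Acuna et al. (2021) and Wang & Mao (2024) derive such critics from variational representations of $f$-divergences. Following Birrell et al. (2022), Cheng et al. (2026) compose the critic with a learnable monotone Lipschitz transform, and they select $f$ from data. Their bounds involve a supremum over critics, which is pursued by gradient steps. This leaves two questions open. Can the tightest transformed critic be found efficiently? Does the answer depend on $f$?

For linear critics, the first question leads to the *monotone single-index model* $\mathbb E[Y\mid X]=\sigma(\theta\cdot X)$, in which both $\theta$ and the nondecreasing link $\sigma$ are unknown. Two kinds of distribution-free algorithm are classical.

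- The first handles any Lipschitz link, in time polynomial in $\mathrm{Lip}(\sigma)\|\theta\|\sup\|X\|$ (Kalai, 2004; Kalai & Sastry, 2009; Kakade et al., 2011). This quantity can be exponential in $d$ even on the Boolean cube.
- The second needs no such bound, but treats the two-valued link of a halfspace with random label noise (Cohen, 1997; Blum et al., 1998).

To our knowledge, no polynomial-time algorithm was known for arbitrary links under arbitrary distributions. We give one.

**Contributions.** (i) We learn monotone single-index models with bounded responses properly and in polynomial time. The sample size is independent of the link, the distribution and the bit length of the data (Theorem 3.1). (ii) When transformed linear critics are tight for some strictly convex generator, one run gives near-optimal critics and estimates for all truncated $f$-divergences. It also gives importance weights for covariate shift (Theorem 3.3). (iii) Assuming hardness of sparse noisy parity, we determine the generators for which tight discrepancies with bounded density ratio can be estimated efficiently. Among non-affine generators, they are exactly the strictly convex ones (Corollary 4.3).

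## 2. The $f$-Divergence and Tight Representations

Let $\mathbb P_t\ll\mathbb P_s$ be the target and source laws of a feature vector $x\in\mathbb Q^d$, and let $r=d\mathbb P_t/d\mathbb P_s$. A *generator* is a convex $f:(0,\infty)\to\mathbb R$ with $f(1)=0$, extended to $0$ by its limit. Write $f'$ for its right derivative and $f^*$ for its conjugate. The divergence and the variational objective (Nguyen et al., 2010) are
$$D_f=\mathbb E_{\mathbb P_s}f(r),\qquad J_f(T)=\mathbb E_{\mathbb P_t}T-\mathbb E_{\mathbb P_s}f^*(T).$$

A critic is *admissible* if $T(x)=\tau(\theta\cdot x)$, where $\tau$ is nondecreasing and both $\tau$ and $f^*\circ\tau$ are bounded. Define
$$\mathcal D_f^{\rm mon}=\sup_{T\text{ admissible}}J_f(T)\le D_f. \tag{1}$$
The representation is **tight for $f$** if $\mathcal D_f^{\rm mon}=D_f<\infty$.

The critic of Cheng et al. has the form $\tau(\theta\cdot x)$ when the encoder $\phi$ and a classifier $h\in\{\pm1\}$ are fixed, the auxiliary head is linear, and the loss decreases with the margin. In that case $x=-h\phi$.

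Put $\mu=(\mathbb P_s+\mathbb P_t)/2$. Toss a fair coin $Y$, and draw $X$ from $\mathbb P_t$ if $Y=1$ and from $\mathbb P_s$ if $Y=0$. Then $X\sim\mu$, and the regression function is $\eta=r/(1+r)$. Let
$$\mathcal M_d=\{x\mapsto\sigma(\theta\cdot x):\ \theta\in\mathbb R^d,\ \sigma:\mathbb R\to[0,1]\text{ nondecreasing}\}.$$

**Proposition 2.1.** *If the representation is tight for some strictly convex generator, then $\eta$ lies in the $L_1(\mu)$ closure of $\mathcal M_d$. If $\eta$ lies in this closure, then $\mathcal D_f^{\rm mon}=D_f$ for every generator.*

All proofs appear in Appendix B.

## 3. Unsupervised Domain Adaptation Based on a Tight Representation

### 3.1. Learning Monotone Single-Index Models

In this subsection $(X,Y)$ has any law on $\mathbb Q^d\times([0,1]\cap\mathbb Q)$, and $\eta(x)=\mathbb E[Y\mid X=x]$.

**Theorem 3.1 (Main theorem).** *Let $d\ge1$ and $\varepsilon,\delta\in(0,1/2)$. There is a deterministic algorithm that takes*
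$$n=O\!\left(\frac{d^3}{\varepsilon^8}\log\frac d{\varepsilon\delta}\right)$$
*independent copies of $(X,Y)$ and runs in time polynomial in their total bit length. It returns $\hat\eta(x)=\hat\sigma(\hat\theta\cdot x)\in\mathcal M_d$, where $\hat\sigma$ is a step function. Suppose that some $\eta^\circ\in\mathcal M_d$ satisfies*
$$\Pr\{|\eta(X)-\eta^\circ(X)|>\varepsilon/200\}\le\frac{\delta}{3n}. \tag{2}$$
*Then, with probability at least $1-\delta$,*
$$\mathbb E_X|\hat\eta(X)-\eta(X)|\le\varepsilon\qquad\text{and}\qquad\frac1n\sum_{i=1}^n|\hat\eta(X_i)-\eta(X_i)|\le\varepsilon.$$

*Remark 3.2 (Interpretation of Theorem 3.1).* Condition (2) holds throughout the $L_1$ closure of $\mathcal M_d$. It also permits uniform misspecification of order $\varepsilon$, with no dependence on $d$. For binary labels, the halfspace $\{\hat\eta>1/2\}$ has error within $2\varepsilon$ of the Bayes error. The analogous guarantee under Massart noise is cryptographically hard (Diakonikolas et al., 2022).

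### 3.2. Discrepancy and Target-Risk Guarantees

Rare regions can make an $f$-divergence arbitrarily large without appearing in a sample, so we truncate. For $B>1$ and $y\in[0,1]$, let $r_B(y)$ be $y/(1-y)$ clipped to $[1/B,B]$. Define
$$f_B(z)=\max_{1/B\le t\le B}\{f(t)+f'(t)(z-t)\},\qquad \Lambda_{f,B}=2\sup_{1/B\le t\le B}|(1+t)f'(t)-f(t)|.$$
Let $\varphi_{f,B}(y)=2(1-y)f_B(y/(1-y))$, extended continuously to $y=1$. We have $D_{f_B}\uparrow D_f$ as $B\to\infty$, and $D_{f_B}=D_f$ whenever $1/B\le r\le B$.

**Theorem 3.3.** *Suppose the representation is tight for some strictly convex generator, which need not be known. Apply Theorem 3.1 to the domain labels of Section 2. With probability at least $1-2\delta$, the following hold simultaneously for all generators $f$ and all $B>1$.*

1. *The critic $\hat T=f'(r_B(\hat\eta))$ is admissible, and $J_f(\hat T)\ge D_{f_B}-2\Lambda_{f,B}\,\varepsilon$.*
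2. *The estimate $\frac1n\sum_i\varphi_{f,B}(\hat\eta(X_i))$ is within $2\Lambda_{f,B}\,\varepsilon$ of $D_{f_B}$.*
3. *Suppose the task label has the same conditional law given $x$ in both domains. Put $\hat w=\min\{B,\hat\eta/(1-\hat\eta)\}$. For every predictor $h(x)$ with loss $\ell_h\in[0,1]$,*
$$\big|\mathbb E_{\mathbb P_t}\ell_h-\mathbb E_{\mathbb P_s}[\hat w\,\ell_h]\big|\le2(1+B)\varepsilon+\mathbb E_{\mathbb P_s}(r-B)_+.$$

*Remark 3.4.* When $1/B\le r\le B$, part 1 approximates the global maximum in (1), with one direction $\hat\theta$ for all $f$. Part 3 reduces adaptation to weighted source learning. Its error contains neither a discrepancy term nor an ideal joint risk.

## 4. Selection of the $f$-Divergence

By Theorem 3.3, one need not choose among strictly convex generators in order to fit a tight critic. We now show that both hypotheses are needed.

In the *$k$-sparse noisy parity problem*, one observes independent pairs $(z,y)$, where $z$ is uniform on $\{\pm1\}^d$ and $y\in\{\pm1\}$. The task is to distinguish, with probability $2/3$, two cases:

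- the null case $\mathbb E[y\mid z]=0$;
- the planted case $\mathbb E[y\mid z]=\frac12\prod_{j\in I}z_j$, for an unknown set $I$ of size $k\ge1$.

Known algorithms take time $d^{\Omega(k)}$; see Valiant (2015).

**Assumption 4.1.** No randomized algorithm solves this problem in expected time $C(k)d^c$ with $c$ independent of $k$.

**Theorem 4.2.** *Let $f$ be a non-affine generator. There are constants $B_f>1$ and $c_f>0$ with the following property. Suppose an algorithm estimates $\mathcal D_f^{\rm mon}$ within $c_f3^{-k}$, with probability $2/3$ and in time $t$, for all pairs of laws on $\{0,1\}^{d+1}$ with $1/B_f\le r\le B_f$. Then $k$-sparse noisy parity can be solved in expected time $t\cdot\mathrm{poly}(d)$.*

*If $f$ is not strictly convex, the conclusion holds even if the algorithm works only on pairs that are tight for $f$.*

**Corollary 4.3 (Dichotomy).** *Suppose Assumption 4.1 holds. Fix a non-affine generator $f$ such that $f$ and $f'$ can be approximated in polynomial time at rational points. The following are equivalent.*

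1. *$f$ is strictly convex.*
2. *For every fixed $B$, one can estimate $\mathcal D_f^{\rm mon}$ within $\varepsilon$, with probability $2/3$, on all pairs that are tight for $f$ and satisfy $1/B\le r\le B$, in time polynomial in $d$, $1/\varepsilon$ and the bit length of the observations.*

*Without the promise of tightness, statement 2 fails for every such $f$.*

KL, Jensen–Shannon and the Cressie–Read generators are strictly convex. Total variation and the hockey-stick generators are not.

## 5. Learning Algorithm

The algorithm maintains fitted values $g\in[0,1]^n$ and groups points whose values are similar. If $\eta$ varies appreciably within a group, monotonicity makes the residual correlate with an affine function. That function may be concentrated on a few points, where noise hides the correlation. Shrinking a small number of points spreads out all relevant affine functions at once. The same device produces separating hyperplanes for $\theta$.

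**Parameters.** Clear denominators so that $x_1,\dots,x_n\in\mathbb Z^d$, and let $M=\max\{1,\max_i\|x_i\|_\infty\}$. Set
$$K=\lceil150/\varepsilon\rceil,\quad \rho=\frac3K,\quad s=\frac n{K^2},\quad N=(d+1)K^4,\quad G=\frac nN,\quad W=(2dM)^{d+3}.$$
Choose $n$ to be a multiple of $K^2$ such that
$$G\ge200\big[(3d+5)(N+1)\log n+\log(3/\delta)\big]. \tag{3}$$
The order of $n$ stated in Theorem 3.1 suffices.

**Weights.** Given $S\subseteq[n]$, put $\tilde x_i=(x_i,-1)$ and start from $\omega_i=1$ for $i\in S$. Define
$$\Sigma=\frac{I_{d+1}}{4W^2}+\sum_{i\in S}\omega_i^2\tilde x_i\tilde x_i^\top,\qquad L_i=\omega_i^2\,\tilde x_i^\top\Sigma^{-1}\tilde x_i.$$
While some $L_i$ exceeds $4(d+1)/s$, halve $\omega_i$ for the least such $i$ and recompute. This is a regularized form of the leverage-score reweighting of Cohen et al. (2015). At termination let $U=\{i\in S:\omega_i=1\}$, and define $a^{\theta,t}\in\mathbb R^n$ by
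$$a_i^{\theta,t}=\omega_i(\theta\cdot x_i-t)\ \text{ for }i\in S,\qquad a_i^{\theta,t}=0\ \text{ otherwise}.$$

**Audits.** A *probe* is a pair $(A,A')$ of disjoint index sets. Compute the weights of $S=A\cup A'$. Let $V$ be the span of $\mathbf 1_{A\cap U}$, $\mathbf 1_{A'\cap U}$ and all the vectors $a^{\theta,t}$, so that $\dim V\le d+3$. Let $\Pi$ be the orthogonal projection onto $V$. Gram–Schmidt, followed by scaling by powers of two, gives a rational orthogonal basis of $V$ with norms in $(1/2,1]$.

The probe *passes* its audit if $\|\Pi(Y-g)\|_2^2<0.81G$. Otherwise we *update* $g$. To do so, round the coordinates of $\Pi(Y-g)$ in this basis toward zero to integers, add the resulting vector to $g$, and clip to $[0,1]^n$.

**Cells and inversions.** The *cells* of $g$ are $C_j=\{i:(j-1)/K\le g_i<j/K\}$ for $j\in[K]$, with the value $1$ assigned to $C_K$.

Given $\theta$, sort each cell by $\theta\cdot x_i$, breaking ties by index. If $|C_j|\ge2s$, let $C_j^{\rm lo}$ and $C_j^{\rm hi}$ be its first and last $2s$ points. Call its remaining points *core* points. Smaller cells have no core points. An *inversion* is a probe $(A,A')=(C_l^{\rm lo},C_j^{\rm hi})$ such that
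$$l\ge j+120,\qquad \max_{i\in A}\theta\cdot x_i\le\min_{i\in A'}\theta\cdot x_i.$$
Its *cut* is the difference of weighted centroids
$$v=\frac{\sum_A\omega_ix_i}{\sum_A\omega_i}-\frac{\sum_{A'}\omega_ix_i}{\sum_{A'}\omega_i}.$$
By construction, $\theta\cdot v\le0$.

**Algorithm 1.**

1. Set $g=(1/2,\dots,1/2)$.
2. Audit $(C_j,\emptyset)$ for each nonempty cell. At the first failure, update $g$ and repeat this step.
3. Start the ellipsoid method in the ball of radius $W$ in $\mathbb R^d$. At each query $\theta$:
   - If there is an inversion, audit the first one. On failure, update $g$ and go to step 2. On a pass, answer the query with the cut $v$.
   - If there is none, return $\hat\theta=\theta$ and
   $$\hat\sigma(t)=\max\{l/K:\ \text{some core point }i\in C_l\text{ has }\theta\cdot x_i\le t\},\qquad\max\emptyset=0.$$

The algorithm aborts and returns the zero function if it makes $N$ updates, finds $v=0$, or exhausts the query bound of Lemma A.1. On output, $\hat\theta$ is rescaled to the original coordinates.

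## 6. Other Related Work

**Single-index models and noisy halfspaces.** Balabdaoui et al. (2019) analyze the non-convex least-squares estimator for monotone links. Gollakota et al. (2023) and Hu et al. (2025) give efficient agnostic guarantees for Lipschitz links. Wang et al. (2025) allow general monotone links and adversarial noise, under Gaussian inputs. For noisy halfspaces, Diakonikolas et al. (2021) use Forster transforms to make the sample size independent of bit length.

Several of our ingredients have precedents. Auditing level sets comes from regression graphs (Kalai, 2004) and multicalibration (Hébert-Johnson et al., 2018). Chen et al. (2020) convert improper classifiers to proper ones under Massart noise, and prove a statistical-query lower bound related to Theorem 4.2. Counting transcripts in order to reuse a sample is as in Dwork et al. (2015). Reductions from noisy parity to agnostic halfspace learning appear in Kalai et al. (2008). The steps specific to this paper are the correlation inequality in Lemma B.4 and its use for separation in Lemma B.7.

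**Density ratios in adaptation.** Gopalan et al. (2022) construct multicalibrated importance weights, and Stavropoulos (2026) uses multiaccuracy as an error benchmark under shift. Liu et al. (2026) estimate unbounded ratios by spectral methods. Our question is the efficient recovery of the ratio itself when its link has no regularity beyond monotonicity.

## 7. Conclusion

Monotonicity alone makes single-index models with bounded responses efficiently learnable. Consequently, transformed linear critics that are tight for a strictly convex generator can be fitted, up to truncation, for all divergences at once.

**Limitations.** The features are fixed and the critic is linear in them, so encoder training is not covered. The exponents and constants are not optimized. For well-conditioned Lipschitz links, the dimension-free bounds of earlier work are better. The running time depends on bit length, and the hardness results are conditional.

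## A. Technical Lemmas

**Lemma A.1 (Ellipsoid method; Grötschel et al., 1988, Section 3.2).** *Given $d$ and $W$, the central-cut ellipsoid method makes at most $\mathrm{poly}(d,\log W)$ rational queries $\theta$, each of polynomial bit length. Each query is answered by a nonzero rational vector $v$, and the running time is polynomial in $d$, $\log W$ and the length of the answers. If every query is answered, the set of $\theta'$ with $\|\theta'\|_2\le W$ that satisfy all the inequalities $v\cdot\theta'\ge v\cdot\theta$ has volume less than $1$.*

**Lemma A.2 (Orderings).** *Linear functions on $\mathbb R^d$ induce at most $n^{2d}$ weak orderings of $n$ points.*

This follows from the standard bound $\sum_{i\le d}2^i\binom mi\le(2m+1)^d$ on the number of faces of an arrangement of $m=\binom n2$ hyperplanes.

**Lemma A.3 (Uniform convergence; Mohri et al., 2012, Chapter 3).** *Suppose a class of $[0,1]$-valued functions has at most $H$ restrictions to any $n$ points. With probability at least $1-\delta$, every member's expectation exceeds its average over $n$ i.i.d. points by at most $2\sqrt{2\log H/n}+\sqrt{\log(1/\delta)/(2n)}$.*

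## B. Proofs

### B.1. Proof of Proposition 2.1

**Lemma B.1.** *Write $\varphi=\varphi_{f,B}$ and $\Lambda=\Lambda_{f,B}$. Then $\varphi$ is $\Lambda$-Lipschitz and $\mathbb E_\mu\varphi(\eta)=D_{f_B}$. For every $\tilde\eta\in\mathcal M_d$, the critic $T=f'(r_B(\tilde\eta))$ is admissible, and*
$$J_f(T)\ge D_{f_B}-2\Lambda\,\mathbb E_\mu|\tilde\eta-\eta|.$$

*Proof.* For $t\in[1/B,B]$, the affine function
$$\mathcal L_t(y)=2\big[yf'(t)+(1-y)(f(t)-tf'(t))\big]$$
has slope at most $\Lambda$ in absolute value. By convexity, $\varphi(y)=\max_t\mathcal L_t(y)=\mathcal L_{r_B(y)}(y)$. Hence $\varphi$ is $\Lambda$-Lipschitz. Since $d\mathbb P_s/d\mu=2(1-\eta)$, we have $\mathbb E_\mu\varphi(\eta)=D_{f_B}$.

The identity $f^*(f'(t))=tf'(t)-f(t)$ and monotonicity of $f'\circ r_B$ show that $T$ is admissible. Using also $d\mathbb P_t/d\mu=2\eta$, we get $J_f(T)=\mathbb E_\mu\mathcal L_{r_B(\tilde\eta)}(\eta)$. The integrand is at least $\varphi(\tilde\eta)-\Lambda|\tilde\eta-\eta|\ge\varphi(\eta)-2\Lambda|\tilde\eta-\eta|$. ∎

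The second claim of the proposition follows by letting $\tilde\eta\to\eta$ and then $B\to\infty$.

For the first claim, let $f$ be strictly convex, and take admissible $T_m$ with $J_f(T_m)\to D_f<\infty$. The nonnegative functions $Z_m=f(r)+f^*(T_m)-rT_m$ tend to zero in $L_1(\mathbb P_s)$. Pass to a subsequence along which they do so almost surely. Define the nondecreasing function $\Gamma(t)=\sup\{b>0:f'(b)\le t\}\in[0,\infty]$, with $\sup\emptyset=0$.

If $b$ lies strictly between $r$ and $\Gamma(T_m)$, then $(b-r)T_m\ge(b-r)f'(b)$. Since $f^*(T_m)\ge bT_m-f(b)$, strict convexity gives
$$Z_m\ge f(r)-f(b)-f'(b)(r-b)>0.$$
This lower bound does not depend on $m$, so $\Gamma(T_m)\to r$ almost surely. Thus the functions $\Gamma(T_m)/(1+\Gamma(T_m))\in\mathcal M_d$, read as $1$ where $\Gamma=\infty$, converge to $\eta$. Because $\mu\ll\mathbb P_s$, bounded convergence gives convergence in $L_1(\mu)$. ∎

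### B.2. Proof of Theorem 3.1

Write $\eta_i=\eta(X_i)$ and $\eta_i^\circ=\eta^\circ(X_i)$. Since $\varepsilon/200\le1/K$, condition (2) implies that, with probability at least $1-\delta/3$,
$$|\eta_i-\eta_i^\circ|\le1/K\quad\text{for all }i. \tag{4}$$
Until the last step, condition on inputs satisfying (4), and regard $\eta$ as a vector in $\mathbb R^n$.

**Lemma B.2 (A cube of valid directions).** *There is a cube $\Theta\subset\mathbb R^d$ of volume $1$ such that every $\theta\in\Theta$ satisfies*
$$\eta_i^\circ>\eta_j^\circ\ \Longrightarrow\ \theta\cdot(x_i-x_j)\ge1, \tag{5}$$
*and $\|(\theta,t)\|_2\le W$ whenever $|t|\le\max_i|\theta\cdot x_i|$.*

*Proof.* A multiple of the direction of $\eta^\circ$ solves (5). The coefficients of this system are integers of magnitude at most $2M$. Apply Cramer's rule on a minimal face of the solution set, and multiply by the absolute value of the denominator. This gives an integer solution $\theta_1$ with $\|\theta_1\|_\infty\le(2dM)^d$.

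Take $\Theta=(2dM+1)\theta_1+[0,1]^d$. A vector in $[0,1]^d$ changes each left side of (5) by at most $2dM$, so (5) holds on $\Theta$. Finally, $\|(\theta,t)\|_2\le2dM\|\theta\|_\infty\le2(2dM)^{d+2}\le W$. ∎

**Lemma B.3 (Spreading).** *For every $S$, the weights are computed in polynomial time and $|S\setminus U|\le s$. If $\|(\theta,t)\|_2\le W$ and $a=a^{\theta,t}$ has $\|a\|_2\ge1/2$, then*
$$\|a\|_1\ge\sqrt{\frac{s}{8(d+1)}}\ \|a\|_2.$$

*Proof.* Put $u=4(d+1)/s$. Since $L_i\le4W^2\omega_i^2\|\tilde x_i\|_2^2$, each weight is halved only $O(\log(nW))$ times. The procedure therefore takes polynomial time in exact rational arithmetic.

Halving $\omega_i$ increases $\Sigma^{-1}$ in the semidefinite order. It therefore leaves $L_i>u/4$ and decreases no other score. At termination every index in $S\setminus U$ has $L_i>u/4$. Since $\sum_iL_i\le d+1$, there are at most $s$ such indices.

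By Cauchy–Schwarz,
$$a_i^2\le L_i\Big(\|a\|_2^2+\frac{\|(\theta,t)\|_2^2}{4W^2}\Big)\le2u\|a\|_2^2.$$
Combine this with $\|a\|_2^2\le\|a\|_1\|a\|_\infty$. ∎

The next inequality takes the place of a Lipschitz assumption.

**Lemma B.4 (Correlation).** *Let $S\subseteq[n]$ and $e\in\mathbb R^n$. Suppose the numbers $\eta_i^\circ-e_i$, $i\in S$, lie in an interval of length $\rho$, and*
$$\sum_{i\in U}(e_i)_+>3\rho|S|,\qquad\sum_{i\in U}(-e_i)_+>3\rho|S|. \tag{6}$$
*Then for every $\theta\in\Theta$ there is $t$ such that $a=a^{\theta,t}$ is nonzero and $\langle e,a\rangle\ge\sqrt G\,\|a\|_2$.*

*Proof.* Let the interval be $[c,c+\rho]$. Partition $S$ into
$$S_+=\{\eta_i^\circ\ge c+2\rho\},\qquad S_-=\{\eta_i^\circ\le c-\rho\},\qquad S_0=S\setminus(S_+\cup S_-).$$
Then $e_i\ge\rho$ on $S_+$, $e_i\le-\rho$ on $S_-$, and $|e_i|\le2\rho$ on $S_0$. By (6), both $S_+$ and $S_-$ meet $U$.

Define $t$ and $m$ by
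$$t+m=\min_{S_+}\theta\cdot x_i,\qquad t-m=\max_{S_-}\theta\cdot x_i.$$
By (5), $m\ge1/2$, and $|\theta\cdot x_i-t|\le m$ on $S_0$.

On $S_+\cup S_-$, the numbers $a_i$ and $e_i$ have the same sign, and $|a_i|\ge m$ when $i\in U$. There we have
$$e_ia_i-\rho|a_i|=(|e_i|-\rho)|a_i|\ge m(|e_i|-\rho)\mathbf 1_U(i).$$
On $S_0$ we have $e_ia_i-\rho|a_i|\ge-3\rho m$. So for every $i\in S$,
$$e_ia_i-\rho|a_i|\ge m\big(|e_i|\mathbf 1_U(i)-5\rho\big).$$
Summing and using (6) gives $\langle e,a\rangle\ge\rho\|a\|_1$.

Since $S_+$ meets $U$, we have $\|a\|_2\ge1/2$, so Lemma B.3 applies. The claim follows because $\rho^2s/(8(d+1))=9G/8$. ∎

**Lemma B.5 (Audits are reliable).** *With conditional probability at least $1-\delta/3$, the algorithm makes fewer than $N$ updates, and every probe that passes satisfies*
$$\|\Pi(\eta-g)\|_2<\sqrt G. \tag{7}$$

*Proof.* We count the subspaces that could arise for any labels. For a given $g$, Lemma A.2 allows at most $K+K^2n^{2d}\le n^{2d+2}$ probes. A probe determines its subspace and basis without using the labels. An update has at most $d+3$ integer coefficients, each of magnitude at most $2\sqrt n$. This gives at most $n^{d+3}$ updates per probe.

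Pad shorter histories with zero updates. All subspaces that can be audited after at most $N$ updates then belong to a family of size at most $n^{(3d+5)N+2d+2}$, determined by the inputs alone.

For one such subspace, take a $1/2$-net of its unit sphere with at most $5^{d+3}$ elements. Hoeffding's inequality gives
$$\Pr\{\|\Pi(Y-\eta)\|_2>\sqrt G/10\}\le5^{d+3}e^{-G/200}.$$
By (3) and a union bound, with probability at least $1-\delta/3$ no subspace in the family has this deviation. On that event, a pass implies (7).

Now suppose an audit fails. Write $e=\eta-g$, and let $\Delta\in V$ be the rounded update. Then $\|\Pi e\|_2\ge0.8\sqrt G$. By (3),
$$\|\Delta-\Pi e\|_2\le0.1\sqrt G+\sqrt{d+3}\le0.2\sqrt G.$$
Hence
$$\|e-\Delta\|_2^2=\|e\|_2^2-\|\Pi e\|_2^2+\|\Pi e-\Delta\|_2^2\le\|e\|_2^2-0.6G.$$
Clipping does not increase the distance to $\eta$. Initially $\|e\|_2^2\le n/4$, so there are at most $n/(2.4G)<N$ updates. ∎

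Work on this event from now on, and write $e=\eta-g$.

**Lemma B.6 (Passing cells are accurate).** *If all nonempty cells pass, then $\|e\|_1\le22n/K$.*

*Proof.* We show that each cell $C$ satisfies $\sum_C|e_i|\le7\rho|C|+s$. This is immediate if $|C|\le s$, so assume $|C|>s$. By (7) and $G\le\rho^2s$,
$$\Big|\sum_Ue_i\Big|\le\sqrt{G|C|}\le\rho|C|.$$
By (4), the numbers $\eta_i^\circ-e_i=g_i+\eta_i^\circ-\eta_i$, $i\in C$, lie in an interval of length $\rho$. The conclusion of Lemma B.4 would contradict (7). So one of the two sums in (6) is at most $3\rho|C|$, and the other is then at most $4\rho|C|$. The points of $C\setminus U$ contribute at most $s$.

Summing over cells gives $\|e\|_1\le7\rho n+Ks=22n/K$. ∎

**Lemma B.7 (Passing inversions give valid cuts).** *If an inversion passes, then its cut satisfies $\theta'\cdot v>0$ for every $\theta'\in\Theta$.*

*Proof.* Let the inversion be $(A,A')$, with $A\subseteq C_l$ and $A'\subseteq C_j$. Put $S=A\cup A'$, so $|S|=4s$. By Lemma B.3, the total weights $\omega(A)$ and $\omega(A')$ lie in $[s,2s]$, as do $|A\cap U|$ and $|A'\cap U|$.

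Let $\bar g_i=(l-1)/K$ on $A$ and $\bar g_i=(j-1)/K$ on $A'$. Let $c$ be the $\omega$-weighted mean of $\bar g$ on $S$. Put $b=\bar g-c$ on $S$ and $b=0$ elsewhere. On $A$,
$$b_i=\frac{l-j}K\cdot\frac{\omega(A')}{\omega(S)}\ge\frac{40}K,$$
and likewise $b_i\le-40/K$ on $A'$.

We apply Lemma B.4 to $e'=e+b$. For $i\in S$, the numbers
$$\eta_i^\circ-e_i'=c+(g_i-\bar g_i)+(\eta_i^\circ-\eta_i)$$
lie in an interval of length $\rho$. By (7), $|\sum_{A\cap U}e_i|\le\sqrt{2sG}\le s/K$. Therefore
$$\sum_{A\cap U}e_i'\ge\frac{39s}K>\frac{36s}K=3\rho|S|.$$
In the same way, $\sum_{A'\cap U}e_i'<-3\rho|S|$. Thus $e'$ satisfies (6).

Given $\theta'\in\Theta$, Lemma B.4 and (7) provide $a=a^{\theta',t}$ with
$$\langle e+b,a\rangle\ge\sqrt G\|a\|_2>\langle e,a\rangle.$$
Since $\sum_S\omega_ib_i=0$, it follows that
$$0<\langle b,a\rangle=\frac{l-j}K\cdot\frac{\omega(A)\,\omega(A')}{\omega(S)}\ \theta'\cdot v.\qquad∎$$

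**Termination.** Each answer to a query $\theta$ satisfies $v\cdot\theta'>0\ge v\cdot\theta$ for all $\theta'\in\Theta$. In particular $v\ne0$. Since $\Theta$ has volume $1$, Lemma A.1 shows that the query bound is never exhausted. Together with Lemma B.5, this shows that the algorithm does not abort. It returns a direction with no inversion, for a vector $g$ whose cells have all passed.

**Empirical error.** Let $i\in C_l$ and $i'\in C_j$ be core points with $\hat\theta\cdot x_i\le\hat\theta\cdot x_{i'}$. Then every score in $C_l^{\rm lo}$ is at most every score in $C_j^{\rm hi}$. There is no inversion, so $l\le j+119$.

Consequently $j/K\le\hat\sigma(\hat\theta\cdot x_{i'})\le(j+119)/K$. The returned function is thus within $120/K$ of $g$ at each core point. At most $4sK=4n/K$ points are not core points. With Lemma B.6, this gives
$$\frac1n\sum_i|\hat\eta(X_i)-\eta_i|\le\frac{120+4+22}K=\frac{146}K.$$

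**Running time.** For any labels there are at most $N\le n$ updates, with polynomially many audits between updates. The bit lengths of a probe's weights, basis and cut are polynomial in the input length, uniformly over probes. The vector $g$ is obtained by at most $N$ additions and clippings of vectors of polynomial bit length. All computations therefore take polynomial time.

**Population error.** Now remove the conditioning. The output belongs to the subclass of $\mathcal M_d$ with values in $\{0,1/K,\dots,1\}$. By Lemma A.2, this subclass has at most $n^{2d}(n+1)^K$ restrictions to $n$ points.

Apply Lemma A.3 to the functions $|F-\eta|$, with $F$ in this subclass and failure probability $\delta/3$. By (3), the deviation is at most $1/K$. Both errors are then at most $147/K\le\varepsilon$, and the three failure probabilities sum to $\delta$. ∎

### B.3. Proof of Theorem 3.3

Proposition 2.1 and Markov's inequality give condition (2), so Theorem 3.1 applies. Part 1 is then Lemma B.1.

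For part 2, the empirical error bound allows us to replace $\hat\eta(X_i)$ by $\eta(X_i)$ at a cost of $\Lambda_{f,B}\,\varepsilon$. By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical and true distribution functions of $\eta(X)$ differ uniformly by at most $\varepsilon$, except with probability $2e^{-2n\varepsilon^2}\le\delta$. On that event, integration by parts bounds the sampling error of every $\Lambda$-Lipschitz function on $[0,1]$ by $\Lambda\varepsilon$.

For part 3, put $w=\min\{r,B\}$. Then
$$|w-\hat w|=(1+w)(1+\hat w)\Big|\frac w{1+w}-\frac{\hat w}{1+\hat w}\Big|\le(1+r)(1+B)|\eta-\hat\eta|.$$
Since $d\mathbb P_s/d\mu=2/(1+r)$, we get $\mathbb E_{\mathbb P_s}|w-\hat w|\le2(1+B)\varepsilon$. Under covariate shift, the difference of the two risks is at most $\mathbb E_{\mathbb P_s}|r-\hat w|$. The claim follows because $r-w=(r-B)_+$. ∎

### B.4. Proof of Theorem 4.2

**Constants.** We choose rationals $r_0>0$ and $\kappa\ne0$ with $|\kappa|\le r_0/2$. If $f$ is strictly convex, take $r_0=1$ and $\kappa=1/2$.

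Otherwise, let $(a,b)$ be a maximal open interval on which $f$ is affine. Since $f$ is not affine, this interval has an endpoint $p\in(0,\infty)$. Take $\kappa$ small and pointing out of the interval at $p$, and take $r_0$ close to $p-\kappa/2$. Then
$$r_0+\kappa t\in(a,b)\ \text{ for }t\in[-\tfrac12,\tfrac14],\qquad r_0+\kappa\notin[a,b]. \tag{8}$$
In both cases $\Delta_f=f(r_0+\kappa)-f(r_0)-\kappa f'(r_0)$ is positive.

**Biasing the parity.** Given a parity example $(z,y)$, form $\xi\in\{0,1\}^d$ coordinate by coordinate. Set $\xi_j=0$ if $z_j=-1$. If $z_j=1$, set $\xi_j=1$ independently with probability $2/3$, and $\xi_j=0$ otherwise.

Then $\xi$ has law $\nu=\mathrm{Bernoulli}(1/3)^{\otimes d}$. Also, $\mathbb E[z_j\mid\xi_j]$ equals $1$ when $\xi_j=1$ and $-1/2$ when $\xi_j=0$. Hence $\mathbb E[y\mid\xi]=\psi(\xi)/2$, where $\psi=0$ in the null case, and in the planted case
$$\psi(\xi)=(-1/2)^{\#\{j\in I:\ \xi_j=0\}}.$$
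The planted $\psi$ has mean zero. It equals $1$ on the set $E=\{\sum_{j\in I}\xi_j=k\}$, which has $\nu(E)=3^{-k}$. Elsewhere it lies in $[-1/2,1/4]$.

**The two domains.** Embed the cube in $\{0,1\}^{d+1}$ with last coordinate $0$, and let $o=(0,\dots,0,1)$. With $\pi=1/(1+r_0)$, put
$$\mathbb P_s=\pi\nu+(1-\pi)\delta_o,\qquad \mathbb P_t=(1-\pi)(1+\kappa\psi/r_0)\,\nu+\pi\delta_o.$$
The ratio $r$ equals $r_0+\kappa\psi$ on the cube and $1/r_0$ at $o$. So we may take $B_f=2\max\{r_0,1/r_0\}$.

The source can be sampled directly. To sample the cube part of the target, accept $\xi$ with probability $1/2+\kappa y/r_0$. This uses two parity examples in expectation.

**The gap.** In the null case, $f'(r)$ is a monotone function of the last coordinate. The pair is tight, with value $D_0=\pi f(r_0)+(1-\pi)f(1/r_0)$.

In the planted case, define $T=f'(r_0+\kappa)$ on $E$, $T=f'(r_0)$ on the rest of the cube, and $T(o)=f'(1/r_0)$. On the cube, $T$ is a nondecreasing function of $\operatorname{sign}(\kappa)\sum_{j\in I}\xi_j$. The last coordinate of $\theta$ can place $o$ at a non-integer position that preserves monotonicity. So $T$ is admissible. Using $f^*(f'(t))=tf'(t)-f(t)$ and $\mathbb E_\nu\psi=0$, we get
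$$\mathcal D_f^{\rm mon}\ge J_f(T)=D_0+\pi\Delta_f3^{-k}.$$
If $f$ is not strictly convex, then (8) gives $T=f'(r)$ on the support, so the planted pair is tight too.

Fix a rational $0<c_f<\pi\Delta_f/4$. Run the estimator on the constructed pair and on a null pair that we generate ourselves, taking medians of a constant number of runs. Declare "planted" if the two estimates differ by more than $2c_f3^{-k}$. This is correct with probability at least $2/3$. ∎

### B.5. Proof of Corollary 4.3

Suppose $f$ is strictly convex, and enlarge $B$ to an integer. On the promised pairs, $\mathcal D_f^{\rm mon}=D_f=D_{f_B}$. Part 2 of Theorem 3.3, with $\varepsilon$ rescaled by a constant depending on $f$ and $B$, gives statement 2.

Suppose instead that statement 2 holds for a generator that is not strictly convex, or holds without the promise of tightness. Apply it with $B=B_f$ and $\varepsilon=c_f3^{-k}$. Theorem 4.2 then solves sparse noisy parity in expected time $2^{O(k)}d^{O(1)}$, contradicting Assumption 4.1. ∎
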